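# Learning High-dimensional Gaussian Graphical Models under Total Positivity with Hidden Variables: A Dimension-free Bound on False Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden common causes, such as a market factor, are a standard reason to model data as multivariate totally positive of order 2 (MTP₂). They can also make the graph of the observed variables complete, which defeats sparsity-based guarantees under MTP₂. We study the graph $G$ that remains among $p$ observed Gaussian variables after conditioning on $r$ hidden ones. We assume that the observed distribution is MTP₂ and that every edge of $G$ has partial correlation at least $\kappa$ given the other observed variables.

We give a polynomial-time algorithm that scores all pairs using $N=O(\kappa^{-2}\log p)$ samples. With high probability, thresholding the scores at a level of order $\kappa$ keeps every edge of $G$ and only $O((d+1)r/\kappa^2)$ false edges, where $d$ is the maximum degree of $G$. The sample size does not depend on $r$, and the error does not depend on $p$. No incoherence, eigenvalue or weak-confounding condition is needed.

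If the observed and hidden variables are jointly MTP₂, the factor $d+1$ disappears, and the bound becomes $(1+o(1))r/\kappa^2$ when $N\kappa^2/\log p\to\infty$. For $\kappa\to0$ and $p\ge r\lceil\kappa^{-2}\rceil$, this is minimax optimal among procedures that keep every edge, including the leading constant. Without total positivity, such procedures can be forced to report order $p^2$ false edges whenever $N\le r\le p/20$.

## 1 Introduction

A graphical model is meant to separate direct interactions from indirect ones. In finance, genomics and psychology, much of the indirect dependence passes through variables that are never recorded. The graph of interest is then the one that remains after conditioning on these hidden variables.

Wang, Roy and Uhler (2020) showed that total positivity simplifies structure learning. For Gaussian MTP₂ models of bounded degree, under conditions on eigenvalues, edge strength and dimension, they recover the graph from the signs of empirical partial correlations computed on batches of data. No tuning parameter needs adjusting. They motivate MTP₂ by shared ancestry and by a latent market variable, and they apply their method to stock returns.

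These motivating examples lie outside the theory. Take $X_i=H+\varepsilon_i$ for $i=1,\dots,p$, with all terms independent standard normal. The observed vector is MTP₂, and its coordinates are independent given $H$. However, its graph is complete, its partial correlations equal $1/p$, and its covariance matrix has condition number $p+1$.

Latent variable graphical model selection (Chandrasekaran, Parrilo and Willsky, 2012) handles hidden variables by splitting the precision matrix into a sparse and a low-rank part. Its original guarantees need incoherence-type conditions and at least order $p$ samples. Logarithmic sample sizes are available when the model is well conditioned and the hidden effect on every pair is small (Ren and Zhou, 2012). Such assumptions restrict how strongly and how evenly the unobserved variables act. Some restriction is needed for exact recovery, since a hidden variable with two neighbors looks like an edge.

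We instead leave the strength and spread of the hidden variables unrestricted, and ask how many errors they can cause. Suppose that there are $r$ of them and that true edges have partial correlation at least $\kappa$. Our contributions are as follows.

1) If the observed distribution is MTP₂, then $O(\kappa^{-2}\log p)$ samples and polynomial time suffice to find every edge, together with $O((d+1)r/\kappa^2)$ false ones. Here $d$ is the maximum degree. The number $r$ is unknown and may far exceed the sample size.

2) If the joint distribution is MTP₂, we determine the worst-case cost of a hidden variable. It is $(1+o(1))/\kappa^2$ false edges when $\kappa\to0$, $N\kappa^2/\log p\to\infty$ and $p\ge r\lceil\kappa^{-2}\rceil$. Recovery is exact when each observed node has few hidden neighbors and each hidden variable has enough observed neighbors of comparable strength.

3) We show that the order of the sample size is optimal. We also show that total positivity cannot be replaced by positivity of all covariances and factor loadings.

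## 2 Preliminaries and Related Work

**Gaussian graphical models with hidden variables:** Let $(X,H)$ be a centered, nondegenerate Gaussian vector with precision matrix $\Omega$. Here $X\in\mathbb R^p$ with $p\ge2$, and $H$ has at most $r$ coordinates. We observe $N$ independent copies of $X$. Its covariance matrix is $\Sigma$, and its precision matrix is

$$\Theta=\Sigma^{-1}=\Omega_{XX}-L,\qquad L:=\Omega_{XH}\Omega_{HH}^{-1}\Omega_{HX}.$$

The matrix $L$ is positive semidefinite of rank at most $r$. Our target is the graph $G$ on $[p]$ whose edges are the pairs $\{i,j\}$ with $\Omega_{ij}\ne0$. Equivalently, $\{i,j\}\notin G$ when $X_i$ and $X_j$ are independent given $H$ and the other observed variables.

We identify a graph with its edge set. We write $\mathrm{adj}_i(G)$ for the neighbors of $i$, and $d$ for the maximum degree of $G$. The partial correlation of $X_i$ and $X_j$ given $X_S$ is $\rho_{ij\mid S}$. Its empirical version $\hat\rho_{ij\mid S}$ is computed without centering. Submatrices are written $Q_{B,D}$, with $Q_B:=Q_{B,B}$, and $\|Q\|$ is the spectral norm.

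**MTP₂ distributions:** A Gaussian vector is MTP₂ exactly when its precision matrix is an M-matrix, meaning that no off-diagonal entry is positive (Karlin and Rinott, 1983). The property passes to marginals. It also implies that $\rho_{ij\mid S}$ is nonnegative and cannot increase as $S$ grows. Wang, Roy and Uhler (2020) use this monotonicity to rule out false negatives, and so do we.

**Algorithms for learning under MTP₂:** The constrained maximum likelihood estimator was studied by Slawski and Hein (2015), Lauritzen, Uhler and Zwiernik (2019), and Soloff, Guntuboyina and Jordan (2020).

The closest work on structure recovery is that of Kelner, Koehler, Meka and Moitra (2020), which needs no condition number bound. Their greedy algorithm runs in polynomial time with $O(d\kappa^{-2}\log(1/\kappa)\log p)$ samples. Their exhaustive search uses $O(\kappa^{-2}\log p)$ samples and time $O(p^{d+1})$. Both results require every nonzero partial correlation of the observed vector to be at least $\kappa$. The example in Section 1 shows that one hidden variable can reduce this quantity to $1/p$.

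**Algorithms for learning with hidden variables:** Ren and Zhou (2012) recover $G$ from logarithmically many samples when the entries of $L$ are $O(\sqrt{(\log p)/N})$, given bounds on the spectrum of $\Sigma$ and on matrix row sums. Peng and Shen (2026) prove exact recovery for a robust sparse plus low-rank estimator under irrepresentability conditions.

Kelner, Koehler, Meka and Rohatgi (2024) allow arbitrarily strong factors in sparse regression, with a sample size linear in the number of factors. For ferromagnetic Ising models with hidden nodes, Bresler, Koehler, Moitra and Mossel (2018) learn the observed Markov blankets when these have bounded size. Our guarantee allows dense marginal graphs, arbitrarily strong factors and $r\gg N$ at the same time. In exchange, it permits a controlled number of false edges.

**Origins of the techniques:** Testing signs on batches comes from Wang, Roy and Uhler (2020). Our sampling and reweighting scheme is modeled on Clarkson (1995), and its analysis uses the exchangeability argument behind the sampling lemma of Gärtner and Welzl (2001). Multiplicative weights were used differently, to fit regression coefficients in graphical models, by Klivans and Meka (2017) and Chaturvedi and Scarlett (2020).

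We also use walk sums (Malioutov, Johnson and Willsky, 2006), Foster's (1949) identity for resistor networks, and Maurey's sampling argument (Pisier, 1981). Diminishing returns from conditioning and the rescaling to a resistor network are both central to Kelner et al. (2020). We prove the forms of these facts that we need.

## 3 Algorithm and Recovery Guarantees

Fix a failure probability $\alpha\in(0,1)$ and set

$$b:=\lceil18\log(2p^2/\alpha)\rceil,\qquad k:=\Big\lfloor\frac N{20b}\Big\rfloor,\qquad\tau:=\sqrt{10/k}.$$

Thus $\tau$ is of order $\sqrt{\log(p/\alpha)/N}$. We have not optimized these numerical constants.

---

**Algorithm 1: Structure learning under total positivity with hidden variables**

**Input:** $N$ observations of $X$.

**Output:** Scores $\hat R_{ij}$ and graphs $\hat G_t:=\{\{i,j\}:\hat R_{ij}\ge t\}$ for $t>0$.

1. Set aside $b$ disjoint batches of $5k$ observations. The remaining observations form the scoring sample.
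2. For each node $i$, set $S_i:=\emptyset$ and $w_j:=1$ for all $j\ne i$. For $\ell=1,\dots,b$, as long as some weight is positive:
   - Draw $4k$ nodes independently with probabilities proportional to $w$. Let $U$ be the set of nodes drawn.
   - Add $U$ to $S_i$, and set $w_j:=0$ for $j\in U$.
   - For every $j$ with $w_j>0$, compute the sign of $\hat\rho_{ij\mid U}$ from the first $k+|U|$ observations of batch $\ell$. If it is negative, halve $w_j$.
3. Call $\{i,j\}$ a *candidate* if $j\in S_i$ and $i\in S_j$. For each candidate, compute $\hat R_{ij}:=\hat\rho_{ij\mid(S_i\cup S_j)\setminus\{i,j\}}$ from the scoring sample. Give all other pairs score zero.

---

The algorithm of Wang, Roy and Uhler deletes an edge at its first negative sign. Here a negative sign only lowers a weight, and the weights determine the next conditioning set. Nodes that remain correlated with $i$ gain relative weight until they are drawn. So $S_i$ collects the neighbors of $i$, along with observed proxies for the hidden variables that act on $i$. Step 3 then tells neighbors from proxies.

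Each round requires one regression of $X_i$ on $X_U$, followed by inner products of its residual with the other columns. There are at most $pN$ candidates. The total cost is $O(p^2N+pN^4)$ arithmetic operations.

We now state our conditions.

**Condition 3.1.** The observed vector $X$ is MTP₂.

**Condition 3.2.** There is a $\kappa\in[26\tau,1)$ such that $\rho_{ij\mid[p]\setminus\{i,j\}}\ge\kappa$ for every $\{i,j\}\in G$.

The inequality $\kappa\ge26\tau$ holds when $N\ge C\kappa^{-2}\log(p/\alpha)$ for a universal constant $C$. Condition 3.2 says that true edges are visible in the observed distribution. It says nothing about pairs outside $G$. Together, the two conditions imply $d\le\kappa^{-2}$, by Lemma A.1(c).

The third condition is used only for the sharp bound.

**Condition 3.3.** The matrix $\Omega_{XX}$ is an M-matrix, and $L$ is entrywise nonnegative.

This holds whenever $(X,H)$ is jointly MTP₂, because then $\Omega_{XH}\le0$ and $\Omega_{HH}^{-1}\ge0$ entrywise. It implies Condition 3.1. It also gives $\rho_{ij\mid[p]\setminus\{i,j\}}\ge-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$, so Condition 3.2 can then be checked in the joint model.

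**Theorem 3.4.** *Assume Conditions 3.1 and 3.2. With probability at least $1-\alpha$, the following statements hold simultaneously for all $t\in[25\tau,\kappa-\tau]$.*

*(a) We have $G\subseteq\hat G_t$ and*

$$|\hat G_t\setminus G|\le160(2d+1)\frac r{t^2}.$$

*(b) If Condition 3.3 also holds, then*

$$|\hat G_t\setminus G|\le\Big(1+25\sqrt{\tau/t}\Big)\frac r{t^2},$$

*and some set of at most $3r/t$ nodes meets every edge of $\hat G_t\setminus G$.*

**Remark 3.1.** The theorem places no bound on the degrees or variances of the hidden variables, or on the dependence among them. For example, take $\kappa$ constant and $r=p^{0.9}$. Then $O(\log p)$ samples yield every edge of $G$ and $O(p^{0.9})$ false ones. For $r=0$, recovery is exact.

**Remark 3.2.** The scores require no knowledge of $r$, $d$ or $\kappa$. Neither does the threshold $t=25\tau$, which is always admissible. If $\kappa$ is known, the choice $t=\kappa-\tau$ gives the bounds in the abstract. Section 4 shows that this dependence on the threshold is unavoidable: guaranteeing the detection of weaker edges necessarily admits more false ones.

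Hidden variables with many observed neighbors of comparable strength cause no errors at all. In the joint model, let $\beta_{ih}:=-\Omega_{ih}/\sqrt{\Omega_{ii}\Omega_{hh}}$ for observed $i$ and hidden $h$. Call $j\in[p]$ a *proxy* of $h$ if $\beta_{jh}\ge\frac12\max_{i\in[p]}\beta_{ih}>0$.

**Corollary 3.5.** *Let $(X,H)$ be jointly MTP₂, assume Condition 3.2, and let $t\in[25\tau,\kappa-\tau]$. Suppose that for some integer $q\ge1$ with $75q^3\tau^2\le t^2$:*

- *every observed node has at most $q$ hidden neighbors;*
- *every hidden node with an observed neighbor has at least $16q^2/t$ proxies.*

*Then $\hat G_t=G$ with probability at least $1-\alpha$.*

A model in which each stock is adjacent to a market variable and to one sector variable has $q=2$. In that case the universal threshold $t=25\tau$ satisfies $75q^3\tau^2\le t^2$, whatever the number of sectors.

**Proof of Theorem 3.4:** The proof has one probabilistic step, and the rest is deterministic. We give the outline here and the remaining proofs in the appendices.

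Call sets $S_i\subseteq[p]\setminus\{i\}$, $i\in[p]$, a *$\tau$-screening family* if

$$\rho_{ij\mid S_i}\le\tau\quad\text{for all }i\text{ and all }j\notin S_i\cup\{i\}.$$

For a candidate pair, let $R_{ij}:=\rho_{ij\mid(S_i\cup S_j)\setminus\{i,j\}}$ be its population score.

**Lemma 3.6.** *Assume Condition 3.1 and $\tau\le1$. With probability at least $1-\alpha$, Algorithm 1 produces a $\tau$-screening family, and $|\hat R_{ij}-R_{ij}|\le\tau$ for every candidate.*

The next three statements concern an arbitrary $\tau$-screening family.

**Proposition 3.7 (False negatives).** *Under Conditions 3.1 and 3.2, $\mathrm{adj}_i(G)\subseteq S_i$ for every $i$, and $R_{ij}\ge\kappa$ for every $\{i,j\}\in G$.*

*Proof.* By monotonicity (Lemma A.1(c)), an edge has partial correlation at least $\kappa>\tau$ given any set of other observed nodes. Both claims follow. ∎

**Theorem 3.8 (False positives).** *Assume Conditions 3.1 and 3.2, and let $t\in[25\tau,1]$. Let $F$ be the set of candidates $\{i,j\}\notin G$ with $R_{ij}\ge t-\tau$.*

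*(a) We have $|F|\le160(2d+1)r/t^2$.*

*(b) Under Condition 3.3, $|F|\le(1+25\sqrt{\tau/t})\,r/t^2$, and some set of at most $3r/t$ nodes meets every pair in $F$.*

If we could condition on all observed variables, a bound of this kind would follow from the rank of $L$. The difficulty is that $S_i$ has fewer than $N$ elements, and possibly far fewer than $r$. Small entries of $L$ do not mean that little confounding remains. In the example of Section 1 they are of order $1/p$, yet conditioning on $s$ nodes leaves partial correlation $1/(s+2)$. The following lemma controls what remains.

**Lemma 3.9.** *Assume Conditions 3.1 and 3.2. For every $B\subseteq[p]$,*

$$\sum_{i\in B}\left(1-\frac{\operatorname{Var}(X_i\mid X_{[p]\setminus\{i\}})}{\operatorname{Var}(X_i\mid X_{S_i})}\right)\le e(2d+1)r+3\tau|B|.\tag{1}$$

*If Condition 3.3 also holds, then*

$$\sum_{i\in B}\left(1-\frac{\operatorname{Var}(X_i\mid X_{[p]\setminus\{i\}},H)}{\operatorname{Var}(X_i\mid X_{S_i})}\right)\le r+3\tau|B|.\tag{2}$$

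The second term involves $|B|$ rather than $p$, and this is what makes the error dimension-free. To see the idea, let $B$ be the set of nodes that are still badly confounded. These nodes are good proxies for one another: after conditioning on $B$, their total confounding is bounded by the trace of a matrix with rank at most $r$ and norm less than one. Moreover, $X_B$ is itself MTP₂. This forces small subsets of $B$ to work almost as well as $B$, on average over $i\in B$. Finally, a screening set cannot be improved much by adding a small subset. Hence $B$ must be small, although the algorithm never identifies it.

*Proof of Theorem 3.4.* Work on the event of Lemma 3.6. By Proposition 3.7, every edge of $G$ is a candidate with $\hat R_{ij}\ge\kappa-\tau\ge t$. Every pair in $\hat G_t\setminus G$ is a candidate with $R_{ij}\ge t-\tau$, so it belongs to $F$. Theorem 3.8 gives the stated bounds. ∎

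## 4 Lower Bounds

Say that a possibly randomized estimator $\hat G$ has *error at most $m$* on a class of models if, for every model in the class,

$$\Pr\big(G\subseteq\hat G\text{ and }|\hat G\setminus G|\le m\big)\ge3/4.$$

Let $\mathcal M(p,r,\kappa)$ be the class of jointly MTP₂ Gaussian models with $p$ observed and at most $r$ hidden variables in which $\rho_{ij\mid[p]\setminus\{i,j\}}\ge\kappa$ for every edge of $G$.

**Theorem 4.1.** *Consider any estimator based on $N$ observations.*

*(a) Let $\kappa\in(0,1)$ and $p\ge r\lceil\kappa^{-2}\rceil$. For every $N$, error at most $m$ on $\mathcal M(p,r,\kappa)$ requires*

$$m\ge r\big(\lceil\kappa^{-2}\rceil-1\big).$$

*(b) Let $\kappa\in(0,1/2]$. Error at most $m$ on $\mathcal M(p,0,\kappa)$ requires*

$$m+1\ge\frac13\binom p2e^{-N\kappa^2}.$$

*(c) Let $N\le r\le p/20$. Consider Gaussian models with $r$ hidden variables in which $G$ is a single edge $\{i,j\}$ with $\rho_{ij\mid[p]\setminus\{i,j\}}\ge1/4$, the law of $X$ given $H$ is MTP₂, and all entries of $\Sigma$ and all regression coefficients of $X$ on $H$ are positive. Error at most $m$ on this class requires*

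$$m+1\ge\frac34\binom p2.$$

Combine part (a) with Theorem 3.4(b), taking $\alpha=1/4$ and $t=\kappa-\tau$. If $\kappa\to0$, $N\kappa^2/\log p\to\infty$ and $p\ge r\lceil\kappa^{-2}\rceil$, then the smallest achievable error on $\mathcal M(p,r,\kappa)$ is

$$(1+o(1))\frac r{\kappa^2}.$$

Algorithm 1 attains this value. To first order, neither more data nor more computation can lower it.

Part (b) shows that $N\ge\kappa^{-2}(\log p-O(1))$ is necessary even for error at most $p$. Part (c) isolates the role of total positivity. Take $\kappa=1/4$ and let $r=N$ be a large constant multiple of $\log p$. The error is then $O(\log p)$ under Condition 3.1, and of order $p^2$ without it.

## 5 Discussion

For a Gaussian MTP₂ vector whose true edges have partial correlation at least $\kappa$, each hidden variable costs a bounded number of false edges. The bound does not depend on the dimension or on the strength of the confounding. It is reached in polynomial time, with a sample size of the same order as is needed when nothing is hidden. Under joint MTP₂ we identified the cost asymptotically, including its constant.

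Our results are theoretical. The constants in the sample size are large, and we have not evaluated the algorithm empirically. The algorithm does not estimate the hidden variables or their number. We do not know whether the factor $2d+1$ in Theorem 3.4(a) is necessary, or whether Lemma 3.9 has an analogue for non-Gaussian MTP₂ distributions.

## A Walk sums under total positivity

The algorithm and the conditions are invariant under positive rescaling of the coordinates. We use one of two normalizations, and in both we put $W:=I-\Theta$.

- **General normalization** (under Condition 3.1). Scale so that $\Theta_{ii}=1$, and set $A:=W$.
- **Attractive normalization** (under Condition 3.3). Scale so that $\Omega_{ii}=1$, and set $A:=I-\Omega_{XX}$. Then $W=A+L$.

In both cases $A$ is nonnegative with zero diagonal, and $W-A$ is nonnegative and positive semidefinite. Moreover,

$$W_{ij}=L_{ij}\quad\text{for }i\ne j\text{ with }\{i,j\}\notin G.\tag{3}$$

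We use two standard facts about nonnegative matrices. First, if $Q\ge0$ is symmetric and $I-Q$ is positive definite, then $\|Q\|<1$ by the Perron–Frobenius theorem. Second, $0\le Q'\le Q$ entrywise implies $\|Q'\|\le\|Q\|$. In particular, $\|W\|<1$.

For $T\subseteq[p]$ and $i\in T$, define

$$W[T]:=I-(\Sigma_T)^{-1},\qquad M[T]:=W[T]-A_T,$$

$$x_i(T):=M[T]_{ii}=1-\frac1{\operatorname{Var}(X_i\mid X_{T\setminus\{i\}})}.$$

A *walk* is a sequence $(i_0,\dots,i_n)$ of nodes with $n\ge1$, where repetitions are allowed. Its weight is $\prod_{a=1}^nW_{i_{a-1}i_a}$, and its *interior* is $(i_1,\dots,i_{n-1})$.

**Lemma A.1.** *Let $T\subseteq T'\subseteq[p]$ and $i\in T$.*

*(a) For $j\in T$, the entry $W[T]_{ij}$ is the total weight of walks from $i$ to $j$ whose interior avoids $T$. Also, $\|W[T]\|<1$.*

*(b) Each of the matrices $Q=M[T]$ and $Q=M[T]-M[T']_T$ is nonnegative and positive semidefinite, has norm less than one, and satisfies*

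$$\sum_{j\ne i}Q_{ij}^2\le Q_{ii}(1-Q_{ii}).$$

*(c) For $j\in T\setminus\{i\}$,*

$$\rho_{ij\mid T\setminus\{i,j\}}=\frac{W[T]_{ij}}{\sqrt{(1-x_i(T))(1-x_j(T))}}.$$

*This quantity is nonnegative and nonincreasing in $T$. Furthermore, $\sum_{j\in T\setminus\{i\}}\rho_{ij\mid T\setminus\{i,j\}}^2\le1$.*

*(d) For every $U\subseteq[p]$,*

$$x_i(T')-x_i(T'\cup U)\le x_i(T)-x_i(T\cup U)\le\sum_{j\in U\setminus T}\rho_{ij\mid T\setminus\{i\}}^2.$$

*Proof.* (a) With $D=[p]\setminus T$, the Schur complement formula gives

$$W[T]=W_T+W_{T,D}(I-W_D)^{-1}W_{D,T}.\tag{4}$$

Expanding the inverse as a geometric series gives the walk sum. So $W[T]\ge0$. Since $I-W[T]$ is positive definite, the norm bound follows.

(b) By (a) and $W\ge A\ge0$, both matrices lie entrywise between $0$ and $W[T]$. Their norms are therefore less than one. Equation (4) shows that $M[T]$ is positive semidefinite. The same formula, applied within the marginal on $T'$, shows that $M[T]-M[T']_T=W[T]-W[T']_T$ is positive semidefinite. Thus $Q^2\preceq Q$ in both cases. Comparing the $i$th diagonal entries gives the inequality.

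(c) The formula expresses the partial correlation through $(\Sigma_T)^{-1}$. By (a), enlarging $T$ cannot increase its numerator or decrease its denominator. Let $P$ be the matrix of these partial correlations, with zero diagonal. Then $P\ge0$ and $I-P$ is positive definite. Hence $\|P\|<1$, and every row of $P$ has Euclidean norm less than one.

(d) The middle expression is the weight of closed walks at $i$ whose interior avoids $T$ and meets $U$. This gives the first inequality. It also shows that the middle expression is at most $\sum_{j\in U\setminus T}[x_i(T)-x_i(T\cup\{j\})]$. Conditioning additionally on $X_j$ multiplies the conditional variance of $X_i$ by $1-\rho_{ij\mid T\setminus\{i\}}^2$. Therefore

$$x_i(T)-x_i(T\cup\{j\})=\rho_{ij\mid T\setminus\{i\}}^2\big(1-x_i(T\cup\{j\})\big)\le\rho_{ij\mid T\setminus\{i\}}^2.\qquad∎$$

## B Proof of Lemma 3.6

### B.1 Empirical partial correlations

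Fix $U$ and suppose that $\hat\rho=\hat\rho_{ij\mid U}$ is computed from $\nu+|U|$ observations. Given the columns in $U$, the two residual vectors are projections of the Gaussian regression errors onto a subspace of dimension $\nu$. So $\hat\rho$ has the law of $\langle u,v\rangle/(\|u\|\|v\|)$, where $(u_a,v_a)_{a\le\nu}$ are independent Gaussian pairs with mean zero, unit variances and correlation $\rho=\rho_{ij\mid U}$.

**Lemma B.1.** *For $\rho\ge0$, $\nu\ge2$ and $0<\tau\le1$,*

$$\frac12-\frac25\rho\sqrt\nu\le\Pr(\hat\rho<0)\le\frac1{2\nu\rho^2},\qquad\Pr(|\hat\rho-\rho|>\tau)\le8e^{-\nu\tau^2/72}.$$

*Proof.* The sign of $\hat\rho$ is that of $\rho\|u\|+\sqrt{1-\rho^2}\,Z$, where $Z$ is standard normal and independent of $u$. It is negative exactly when

$$V:=\frac{-Z}{\sqrt{Z^2+\|u\|^2}}>\rho.$$

The variable $V$ is a coordinate of a uniform point on the unit sphere in $\mathbb R^{\nu+1}$. It is symmetric and has variance $1/(\nu+1)$. Its density is at most

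$$\frac{\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}\le\sqrt{\frac\nu{2\pi}}\le\frac25\sqrt\nu.$$

The density bound and Chebyshev's inequality give the two bounds on $\Pr(\hat\rho<0)$.

For the last claim, put $\epsilon=\tau/3$. Each of the four variables

$$\frac{\|u\|^2}\nu,\qquad\frac{\|v\|^2}\nu,\qquad\frac{\|u\pm v\|^2}{2\nu(1\pm\rho)}$$

has law $\chi^2_\nu/\nu$. Each is therefore within $\epsilon$ of one except with probability at most $2e^{-\nu\epsilon^2/8}$. When all four are, polarization gives $|\langle u,v\rangle/\nu-\rho|\le\epsilon$. Then $|\hat\rho-\rho|\le2\epsilon/(1-\epsilon)\le\tau$. ∎

### B.2 Proof of Lemma 3.6

Fix a node $i$. Let $w^{(\ell)}$ be its weights after round $\ell$, and let $Z_\ell:=\sum_jw_j^{(\ell)}$. If the loop stops early, the weights remain zero. Batch $\ell$ is independent of the earlier rounds and of the set $U$ drawn in round $\ell$, so Lemma B.1 applies with $\nu=k$.

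*The total weight decreases quickly.* Condition on the first $\ell-1$ rounds and suppose that $Z_{\ell-1}>0$. Let $j_1,\dots,j_{4k}$ be the draws that form $U$. Let $j_0$ be one more independent draw from the same distribution, and put $U^+:=U\cup\{j_0\}$. The $4k+1$ variables

$$\mathbf 1\{j_a\text{ occurs only once among }j_0,\dots,j_{4k}\}\;\rho_{ij_a\mid U^+\setminus\{j_a\}}^2$$

are identically distributed. By Lemma A.1(c) with $T=U^+\cup\{i\}$, their sum is at most one. Hence

$$\mathbb E\big[\mathbf 1\{j_0\notin U\}\rho_{ij_0\mid U}^2\big]\le\frac1{4k+1}.$$

Given $U$, Lemma B.1 shows that the expected multiplier of a weight $w_j$ with $j\notin U$ is at most $\frac34+\frac15\sqrt k\,\rho_{ij\mid U}$. For $j\in U$ the multiplier is zero. Averaging over $j_0$ and applying Cauchy–Schwarz gives

$$\frac{\mathbb E[Z_\ell\mid\text{earlier rounds}]}{Z_{\ell-1}}\le\frac34+\frac15\sqrt{\frac k{4k+1}}\le0.85.$$

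Thus $\mathbb EZ_b\le p\,(0.85)^b$.

*The weight of a correlated node decreases slowly.* Let $E_{j,\ell}$ be the event that, in each of the first $\ell$ rounds, $j\notin U$ and $\rho_{ij\mid U}>\tau$. Define $Y_{j,\ell}:=1/w_j^{(\ell)}$ on this event, and $Y_{j,\ell}:=0$ otherwise.

When $\rho_{ij\mid U}>\tau$, the weight is halved with probability at most $1/(2k\tau^2)=1/20$. So $\mathbb EY_{j,\ell}\le1.05\,\mathbb EY_{j,\ell-1}$, and $\mathbb EY_{j,b}\le(1.05)^b$. By Cauchy–Schwarz,

$$\sum_j\Pr(E_{j,b})=\mathbb E\sum_j\sqrt{w_j^{(b)}Y_{j,b}}\le\Big(\mathbb EZ_b\sum_j\mathbb EY_{j,b}\Big)^{1/2}\le p\,(0.8925)^{b/2}\le pe^{-b/18}.$$

Suppose that $j\notin S_i\cup\{i\}$ and $\rho_{ij\mid S_i}>\tau$. Every drawn set $U$ is contained in $S_i$, so monotonicity implies that $E_{j,b}$ occurs. A union bound over $i$ shows that the screening property fails with probability at most $p^2e^{-b/18}\le\alpha/2$.

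*The scores are accurate.* The scoring sample has at least $15kb$ observations and is independent of all the sets $S_i$. Each conditioning set in Step 3 has size at most $8kb$. So Lemma B.1 applies with $\nu\ge7kb$, for which $\nu\tau^2\ge70b$. The probability that some candidate has $|\hat R_{ij}-R_{ij}|>\tau$ is at most

$$4p^2e^{-70b/72}\le p^2e^{-b/18}\le\alpha/2.\qquad∎$$

## C Proof of Lemma 3.9

Fix a $\tau$-screening family. In Appendices C–E we write

$$T_i:=S_i\cup\{i\},\qquad x_i:=x_i(T_i),\qquad\zeta_i(B):=x_i-x_i(T_i\cup B).$$

The summand in (1) equals $x_i$ in the general normalization. The summand in (2) equals $x_i$ in the attractive normalization.

### C.1 Conditioning on all of $B$ gains little on average

**Lemma C.1.** *In either normalization, for every $B\subseteq[p]$ and integer $K\ge1$, there are sets $U_i\subseteq B\setminus\{i\}$ of size at most $K$ such that*

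$$\sum_{i\in B}\big[x_i(U_i\cup\{i\})-x_i(B)\big]\le\frac{|B|}K.$$

*Proof.* The matrix $\Sigma_B=\sum_{n\ge0}W[B]^n$ is nonnegative with positive diagonal, so $v:=\Sigma_B\mathbf 1$ has positive entries. Put $Y_i:=X_i/v_i$ for $i\in B$. The precision matrix $\Psi$ of $Y$ is an M-matrix whose $i$th row sums to $v_i$.

Add a node $0$ with $Y_0:=0$. Set $c_{ij}:=-\Psi_{ij}$ for distinct $i,j\in B$, and $c_{i0}:=v_i$. Sums over $j$ below range over $(B\cup\{0\})\setminus\{i\}$. Then $c_i:=\sum_jc_{ij}=\Psi_{ii}$, and

$$Y^\top\Psi Y=\sum_{\{i,j\}\subseteq B\cup\{0\}}c_{ij}(Y_i-Y_j)^2.$$

The left side has expectation $|B|$, which is Foster's identity. It follows that the numbers $D_i:=\sum_jc_{ij}\mathbb E(Y_i-Y_j)^2$ satisfy $\sum_{i\in B}D_i\le2|B|$.

The conditional mean of $Y_i$ given $Y_{B\setminus\{i\}}$ is $\mu_i=\sum_j(c_{ij}/c_i)Y_j$. The residual $Y_i-\mu_i$ has variance $1/c_i$ and is independent of the other coordinates.

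Draw $K$ indices independently with probabilities $c_{ij}/c_i$, and let $\bar Y$ be the average of the corresponding $Y_j$. Taking expectations over both $Y$ and the draws,

$$\mathbb E(Y_i-\bar Y)^2=\frac1{c_i}+\frac1K\sum_j\frac{c_{ij}}{c_i}\mathbb E(Y_j-\mu_i)^2=\frac1{c_i}\Big(1+\frac{D_i-1}K\Big).$$

Some outcome of the draws does at least this well. Let $U_i$ be its set of nonzero indices. Then

$$\frac{1-x_i(B)}{1-x_i(U_i\cup\{i\})}=\frac{\operatorname{Var}(Y_i\mid Y_{U_i})}{\operatorname{Var}(Y_i\mid Y_{B\setminus\{i\}})}\le1+\frac{D_i-1}K.$$

The denominator on the left is at most one, so $x_i(U_i\cup\{i\})-x_i(B)\le(D_i-1)/K$. Summing over $i$ proves the lemma. ∎

Apply Lemma C.1 with $K=\lceil1/\tau\rceil\le2/\tau$. The screening property and the two inequalities of Lemma A.1(d) give

$$\begin{aligned}\zeta_i(B)&=\big[x_i(T_i)-x_i(T_i\cup U_i)\big]+\big[x_i(T_i\cup U_i)-x_i(T_i\cup B)\big]\\&\le K\tau^2+\big[x_i(U_i\cup\{i\})-x_i(B)\big].\end{aligned}$$

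Therefore

$$\sum_{i\in B}\zeta_i(B)\le3\tau|B|\quad\text{for every }B\subseteq[p].\tag{5}$$

### C.2 The rank bounds what remains

For $i\in B$, let $y_i(B)$ be the total weight of closed walks at $i$ whose interior avoids $B$ and whose first and last steps are not edges of $G$. This includes the one-step walk $(i,i)$. With $D:=[p]\setminus B$ and $\Gamma:=(I-W_D)^{-1}\ge0$,

$$y_i(B)=W_{ii}+\sum_{j,l\in D\setminus\mathrm{adj}_i(G)}W_{ij}\Gamma_{jl}W_{li}.\tag{6}$$

**Lemma C.2.** *Put $r_d:=e(2d+1)r$.*

*(a) In the attractive normalization, $\sum_{i\in B}y_i(B)\le r$.*

*(b) In the general normalization, $\sum_{i\in B}y_i(B)\le r_d$. Moreover, $\sum_{\{i,j\}\notin G}W_{ij}^2\le r_d$, where the sum is over unordered pairs of distinct nodes.*

*Proof.* (a) Let $Q:=L_B+L_{B,D}\Gamma L_{D,B}$. By (3), (6) and nonnegativity, $y_i(B)\le Q_{ii}$. The columns of $Q$ lie in the column space of $L_{B,[p]}$, so $Q$ has rank at most $r$. Since $0\le L\le W$, equation (4) gives $0\le Q\le W[B]$, and hence $\|Q\|<1$. Thus $\operatorname{trace}Q\le r$.

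(b) Now $L$ may be negative on edges of $G$, so we avoid those entries by random sampling. Include each node of $B$ in a set $B'$ independently with probability $\pi=1/(2d+1)$. Let $D'$ consist of the nodes of $D$ with no $G$-neighbor in $B'$. By (3), $W_{B',D'}=L_{B',D'}$. Hence

$$Q':=W_{B',D'}\Gamma_{D'}W_{D',B'}$$

has rank at most $r$. Also $0\le Q'\le W[B]_{B'}$, so $\operatorname{trace}Q'\le r$.

In this normalization $W_{ii}=0$. A term $(i,j,l)$ of (6) appears in $\operatorname{trace}Q'$ if $i\in B'$ and no neighbor of $j$ or $l$ is in $B'$. There are at most $2d$ such neighbors, and $i$ is not one of them. So the term appears with probability at least $\pi(1-\pi)^{2d}\ge\pi/e$. Taking expectations proves the first claim.

For the second claim, include each node of $[p]$ in $B'$ independently with probability $1/(d+2)$. Let $D'$ consist of the nodes outside $B'$ with no neighbor in $B'$. The matrix $W_{B',D'}$ has rank at most $r$ and norm less than one, so its squared entries sum to at most $r$. Each ordered nonadjacent pair lies in $B'\times D'$ with probability at least

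$$\frac1{d+2}\Big(1-\frac1{d+2}\Big)^{d+1}\ge\frac1{e(d+2)}.$$

The sum over unordered pairs is therefore at most $e(d+2)r/2\le r_d$. ∎

*Proof of Lemma 3.9.* By Proposition 3.7, $T_i$ contains $\mathrm{adj}_i(G)$. So every closed walk at $i$ whose interior avoids $T_i\cup B$ is counted by $y_i(B)$. Thus

$$x_i=x_i(T_i\cup B)+\zeta_i(B)\le y_i(B)+\zeta_i(B).$$

Sum over $i\in B$, and apply (5) and Lemma C.2. ∎

## D Proof of Theorem 3.8

Put $s:=t-\tau$, so that $s\ge24\tau$ and $s\ge24t/25$. Let $F_i:=\{j:\{i,j\}\in F\}$, which is a subset of $S_i$. For a candidate pair, write $m_{ij}:=M[T_i\cup T_j]_{ij}$. In either normalization, Lemma A.1(b) and (c) give

$$R_{ij}\le\frac{A_{ij}+m_{ij}}{\sqrt{(1-x_i)(1-x_j)}},\qquad m_{ij}\le\sqrt{x_ix_j},\qquad m_{ij}\le M[T_i]_{ij},\tag{7}$$

and

$$\sum_{j\in F_i}M[T_i]_{ij}^2\le x_i(1-x_i),\qquad\sum_{j\in F_i}R_{ij}^2\le1.\tag{8}$$

The last inequality uses $R_{ij}\le\rho_{ij\mid T_i\setminus\{i,j\}}$.

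### D.1 Proof of part (a)

Use the general normalization and let $B:=\{i:x_i\ge s/4\}$. For $i\in B$ we have $3\tau\le x_i/2$, so (1) gives $\sum_{i\in B}x_i\le2r_d$.

In particular, at most $4r_d$ nodes have $x_i\ge1/2$. By (8), they meet at most $4r_d/s^2$ pairs of $F$.

For every other pair in $F$, (7) gives $W_{ij}+m_{ij}\ge s/2$. By Lemma C.2(b), at most $16r_d/s^2$ of these pairs have $W_{ij}\ge s/4$.

Each remaining pair has $m_{ij}\ge s/4$. By (7), it has an endpoint $i\in B$, and $M[T_i]_{ij}\ge s/4$. By (8), the number of such pairs is at most $16\sum_{i\in B}x_i/s^2\le32r_d/s^2$. Altogether,

$$|F|\le\frac{52r_d}{s^2}\le52e\Big(\frac{25}{24}\Big)^2(2d+1)\frac r{t^2}\le160(2d+1)\frac r{t^2}.\qquad∎$$

### D.2 Proof of part (b)

Use the attractive normalization. Now $A_{ij}=0$ for $\{i,j\}\in F$, so (7) gives $R_{ij}\le x/(1-x)$ with $x=\max(x_i,x_j)$. Since $R_{ij}\ge s$ and $s\le1$,

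$$\max(x_i,x_j)\ge s/2\ge0.48t\quad\text{for every }\{i,j\}\in F.\tag{9}$$

By (2), at most $r/(s/2-3\tau)\le3r/t$ nodes have $x_i\ge s/2$. This proves the claim about nodes.

To count pairs, set

$$\eta:=\sqrt{\tau/t}\le\tfrac15,\qquad\theta:=\eta t=\tau/\eta,\qquad B:=\{i:x_i\ge\theta\}.$$

By (9), $B$ meets every pair in $F$. Since $\theta\ge5\tau$, inequality (2) gives $|B|\le r/(\theta-3\tau)$. We derive two inequalities for each $i\in B$.

*First inequality.* By (7), for $j\in F_i$,

$$(1-x_i)(1-x_j)R_{ij}^2\le M[T_i]_{ij}^2.\tag{10}$$

Together with (8), this gives $\sum_{j\in F_i}(1-x_j)R_{ij}^2\le x_i$. Also by (8), $\sum_{j\in F_i}x_iR_{ij}^2\le x_i$. Averaging the two bounds yields

$$\sum_{j\in F_i}\frac{1+x_i-x_j}2R_{ij}^2\le x_i.\tag{11}$$

*Second inequality.* Put $T':=T_i\cup B$. The sum $y_i(B)$ counts the following disjoint families of closed walks at $i$:

- Walks whose interior avoids $T'$. Their total weight is $x_i(T')=x_i-\zeta_i(B)$.
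- For each $j\in F_i\setminus B$, walks whose interior meets $T'$ exactly once, at $j$. Their total weight is $W[T']_{ij}^2=M[T']_{ij}^2$.

Indeed, the interiors of all these walks avoid $B$. Their first and last steps are not edges of $G$, because $\mathrm{adj}_i(G)\subseteq T'$ and $j\notin\mathrm{adj}_i(G)$. Hence

$$x_i-\zeta_i(B)+\sum_{j\in F_i\setminus B}M[T']_{ij}^2\le y_i(B).$$

Let $\Delta:=M[T_i]-M[T']_{T_i}$. Lemma A.1(b) gives $\sum_{j\ne i}\Delta_{ij}^2\le\Delta_{ii}=\zeta_i(B)$. Since $\frac12M[T_i]_{ij}^2\le M[T']_{ij}^2+\Delta_{ij}^2$, we obtain

$$x_i+\frac12\sum_{j\in F_i\setminus B}M[T_i]_{ij}^2\le y_i(B)+2\zeta_i(B).\tag{12}$$

*Summation.* Bound the left side of (12) from below using (11) and (10), and sum over $i\in B$. If both endpoints of a pair lie in $B$, then $R_{ij}^2$ receives total coefficient

$$\frac{1+x_i-x_j}2+\frac{1+x_j-x_i}2=1.$$

If $i\in B$ and $j\notin B$, it receives coefficient

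$$\frac{1+x_i-x_j}2+\frac{(1-x_i)(1-x_j)}2=1-x_j+\frac{x_ix_j}2\ge1-\theta.$$

Lemma C.2(a) and (5) now give

$$(1-\theta)\sum_{\{i,j\}\in F}R_{ij}^2\le r+6\tau|B|\le r\,\frac{\theta+3\tau}{\theta-3\tau}=r\,\frac{1+3\eta}{1-3\eta}.$$

We have $\theta\le\eta$, and $R_{ij}\ge s=t(1-\eta^2)$ on $F$. So $|F|\le f(\eta)r/t^2$, where

$$f(\eta):=\frac{1+3\eta}{(1-3\eta)(1-\eta)(1-\eta^2)^2}.$$

On $[0,1/5]$, the function $f$ is a product of positive increasing convex functions, so it is convex. Since $f(0)=1$ and $f(1/5)<6$, it satisfies $f(\eta)\le1+25\eta$. ∎

## E Proof of Corollary 3.5

Work on the event of Lemma 3.6. Scale all observed and hidden coordinates so that $\Omega$ has unit diagonal. This is the attractive normalization.

Fix $i$ and put $K:=\lceil16q^2/t\rceil\le17q^2/t$. Choose $K$ proxies for each hidden neighbor of $i$, and let $U$ be their union. Then $|U|\le qK$.

Let $T:=\{i\}\cup\mathrm{adj}_i(G)\cup U$. Let $D$ consist of all remaining nodes, observed or hidden, and set $\Gamma:=(\Omega_D)^{-1}$. This matrix is nonnegative and positive definite. Taking the Schur complement in the joint model gives

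$$M[T]=\Omega_{T,D}\Gamma\,\Omega_{D,T},\qquad\Omega_{T,D}\le0.$$

For a hidden neighbor $h$ of $i$, it follows that $M[T]$ dominates the matrix $(\Gamma_{hh}\beta_{jh}\beta_{lh})_{j,l\in T}$ entrywise. Hence

$$1>\|M[T]\|\ge\Gamma_{hh}\sum_{j\in T}\beta_{jh}^2\ge\frac K4\Gamma_{hh}\beta_{ih}^2.$$

The only neighbors of $i$ in $D$ are hidden, and there are at most $q$ of them. Therefore

$$x_i(T)=\sum_{h,h'}\beta_{ih}\Gamma_{hh'}\beta_{ih'}\le\Big(\sum_h\beta_{ih}\sqrt{\Gamma_{hh}}\Big)^2\le\frac{4q^2}K\le\frac t4.$$

Since $T\subseteq T_i\cup U$, Lemma A.1 and the screening property give

$$x_i\le x_i(T_i\cup U)+|U|\tau^2\le\frac t4+\frac{17q^3\tau^2}t\le\Big(\frac14+\frac{17}{75}\Big)t<0.48t.$$

This holds for every $i$, so $F$ is empty by (9). As in the proof of Theorem 3.4, $G\subseteq\hat G_t$ and $\hat G_t\setminus G\subseteq F$. ∎

## F Proof of Theorem 4.1

**Part (a).** Put $n:=\lceil\kappa^{-2}\rceil-1$, so that $n\kappa^2<1$. The first model has no hidden variables. Its graph $G_\star$ consists of $r$ disjoint stars with $n$ leaves each, and all other nodes are isolated. Its precision matrix has unit diagonal and entry $-\kappa$ on every edge. The smallest eigenvalue is at least $1-\kappa\sqrt n>0$, so the model belongs to $\mathcal M(p,r,\kappa)$.

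In the second model, replace the edges of each star by one hidden variable. For $a>0$, let $v:=(a,\kappa/a,\dots,\kappa/a)\in\mathbb R^{n+1}$, with the center listed first. Give the star's nodes and the hidden variable the joint precision matrix

$$\begin{pmatrix}I+\operatorname{diag}(v_0^2,\dots,v_n^2)&-v\\-v^\top&1\end{pmatrix}.$$

The Schur complement on the observed nodes has unit diagonal. Its entries are $-\kappa$ between the center and a leaf, and $-\kappa^2/a^2$ between two leaves. As $a\to\infty$, it converges to the precision matrix of the star.

So for large $a$ the joint matrix is a positive definite M-matrix. The second model then belongs to $\mathcal M(p,r,\kappa)$, and its graph $G$ is empty. For fixed $N$, the total variation distance between the two data distributions tends to zero.

An estimator that contains $G_\star$ with probability at least $3/4$ in the first model therefore does so with probability at least $2/3$ in the second, once $a$ is large. There, all $rn$ of these edges are false. This rules out $m<rn$.

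**Part (b).** For a pair $f$, let $P_f$ be the data distribution when all variances are one, the pair $f$ has correlation $\kappa$, and all other correlations vanish. Let $P_0$ correspond to $\Sigma=I$. Define the event

$$E_f:=\{f\in\hat G,\ |\hat G|\le m+1\}.$$

By assumption, $P_f(E_f)\ge3/4$. By construction,

$$\sum_f\mathbf 1_{E_f}\le m+1.\tag{13}$$

For $\kappa\le1/2$, the data processing inequality gives

$$\frac34\log\frac1{P_0(E_f)}-\log2\le\mathrm{KL}(P_f\,\|\,P_0)=-\frac N2\log(1-\kappa^2)\le\frac23N\kappa^2.$$

Hence $P_0(E_f)\ge2^{-4/3}e^{-8N\kappa^2/9}\ge\frac13e^{-N\kappa^2}$. Taking the expectation of (13) under $P_0$ proves the claim.

**Part (c).** For a pair $f$, let $\Omega_f$ have unit diagonal, entry $-1/2$ on $f$, and zeros elsewhere. Consider

$$X=\sigma\Lambda H+Z,\qquad H\sim\mathcal N(0,I_r),\qquad Z\sim\mathcal N(0,\Omega_f^{-1}),$$

where $H$ and $Z$ are independent and $\sigma>0$. Then $G=\{f\}$, and the law of $X$ given $H$ is MTP₂. If $\Lambda$ has full column rank, then

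$$L=\Omega_f\Lambda\big(\sigma^{-2}I+\Lambda^\top\Omega_f\Lambda\big)^{-1}\Lambda^\top\Omega_f\preceq\Omega_f\Lambda\big(\Lambda^\top\Omega_f\Lambda\big)^{-1}\Lambda^\top\Omega_f.\tag{14}$$

Let the rows of $\Lambda_0\in\mathbb R^{p\times r}$ be standard basis vectors, each used at least 20 times. The rows of $\Omega_f\Lambda_0$ have norm at most $3/2$, and $\Lambda_0^\top\Omega_f\Lambda_0\succeq10I$. So at $\Lambda=\Lambda_0$, the right side of (14) has diagonal entries at most $9/40$.

By continuity, there is an $\epsilon>0$ such that these entries are at most $1/4$ for every $f$ and every $\Lambda$ in the cube $\Lambda_0+(0,\epsilon)^{p\times r}$. For such $\Lambda$ and every $\sigma$, all entries of $L$ have absolute value at most $1/4$. On the pair $f=\{i,j\}$ we then have $-\Theta_{ij}\ge1/4$ and $\Theta_{ii},\Theta_{jj}\le1$, so its partial correlation is at least $1/4$. All loadings and covariances are positive. Thus all these models belong to the class.

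Draw $\Lambda$ uniformly from the cube, and let $P_{f,\sigma}$ be the resulting law of the $N\times p$ data matrix. With $E_f$ as in part (b), $P_{f,\sigma}(E_f)\ge3/4$. After division by $\sigma$, the data matrix equals

$$\mathbf H\Lambda^\top+\mathbf Z/\sigma,$$

where $\mathbf H$ and $\mathbf Z$ contain the $N$ copies of $H$ and $Z$. Since $r\ge N$, the matrix $\mathbf H$ has full row rank almost surely. Hence $\mathbf H\Lambda^\top$ has a Lebesgue density on $\mathbb R^{N\times p}$. It is independent of $\mathbf Z$, and its law does not depend on $f$.

Translation is continuous in $L^1$. By dominated convergence, the law of the rescaled data converges in total variation to that of $\mathbf H\Lambda^\top$ as $\sigma\to\infty$. So the total variation distance between $P_{f,\sigma}$ and $P_{f',\sigma}$ tends to zero for all pairs $f,f'$.

Fix $f'$, take the expectation of (13) under $P_{f',\sigma}$, and let $\sigma\to\infty$. This gives $m+1\ge\frac34\binom p2$. ∎
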